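# A Short Proof of a Corrected Stability Criterion for State and Unknown Input Observers of Quadratically Constrained Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Khajenejad and Yong (arXiv:2001.10125) states that a system of Linear Matrix Inequalities (LMIs) is necessary and sufficient for the existence of a quadratically stable state and unknown input observer. That statement is false as printed: in each of its four system classes, the LMIs can be feasible although the estimation error diverges. We prove a corrected theorem in the same setting, namely without noise, under the same rank condition, and with stability required for all increments that satisfy the quadratic constraint. For every symmetric multiplier matrix and every rate in $[0,1]$, stability under the homogeneous constraint is equivalent to one LMI. The proof consists of two quadratic identities and quotes no auxiliary result. We also correct the clause on negative constraint levels, and recover the necessity of the original LMIs outside two degenerate cases.

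## 1 Introduction

### 1.1 Motivation

An attacker who alters actuator or sensor signals need not respect any bound or statistical model. An observer meant to withstand such attacks must therefore cancel the unknown input and keep the remaining error dynamics stable. For nonlinear plants, the designer would like a convex test that returns a stabilizing gain whenever one exists.

### 1.2 Literature Review

Three-step filters for joint state and input estimation were developed for linear stochastic systems in [5, 14], and a set-valued version was given in [13]. Khajenejad and Yong [7] extended this structure to nonlinearities obeying a quadratic constraint, a class modeled on the incremental constraints of [2, 4]. Their main result, Theorem 5.4, characterizes quadratic stability by five block LMIs. Its argument uses the S-lemma, a chain of Schur complements, three slack matrices and two limiting parameters. All our statements about [7] refer to the arXiv text with the title listed in the references.

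Multiplier conditions for quadratic stability are classical [1, 3]. For discrete-time Lur'e systems, sufficiency with a general multiplier appears in [6, Lemma 3]. The closest exact results are those of Shima, Davydov and Bullo [10, Theorems 2 and 4], for Lipschitz and sector-bounded nonlinearities. Shima and Bullo [9, Lemma 2] allow a general multiplier in continuous time, assuming that the constraint is strictly feasible and that its solutions are realized by maps in the class. Both papers obtain necessity by quoting the S-lemma [8]. Related results for quadratic matrix inequalities, including semidefinite constraints, are in [12].

### 1.3 Contribution

We do not prove [7, Theorem 5.4] as printed, because it is false (Section 6). Working without noise and under the rank condition of [7], we prove the following.

First, Theorem 5.3 replaces the five LMIs by one, which is exact for every multiplier matrix and every rate $\alpha\in[0,1]$. One identity interprets the LMI. A second shows that an explicit infimum serves as the scalar multiplier. The proof (Appendix A.2) needs no slack matrices, perturbation argument, separation theorem or appeal to the S-lemma, and it does not assume strict feasibility.

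Second, Proposition 5.4 shows that the realizability assumption of [9] can be dropped in our setting, provided that at least one map on $\mathbb R^n$ satisfies the homogeneous constraint. Third, Proposition 5.6 gives hypotheses under which each direction of the printed theorem is valid.

The form of our LMI is standard. So is the rotation of two vectors behind the second identity, which proves the needed case of the S-lemma directly and is also used in the rank-one decomposition of Sturm and Zhang [11]; see [8] for the history. We claim neither idea as new.

## 2 Preliminary Material

### 2.1 Notation

We write $\succ$ and $\succeq$ for the definite and semidefinite orders, $A^\dagger$ for the pseudoinverse and $\operatorname{rk}A$ for the rank. For $P\succ0$, $\|x\|_P^2\triangleq x^\top Px$. A pair $(\varphi,e)$ of vectors denotes the stacked column, and $*$ denotes a block determined by symmetry.

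### 2.2 Structural Properties

Fix a symmetric matrix with $n\times n$ blocks and its quadratic form:
$$\mathcal M=\begin{bmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{bmatrix},\qquad q(\xi)\triangleq\xi^\top\mathcal M\xi .$$

**Definition 2.1 (Quadratic Constraint [7]).** A map $f:\mathbb R^n\to\mathbb R^n$ is $(\mathcal M,\gamma)$-QC if $q(f(x)-f(x'),\,x-x')\ge\gamma$ for all $x,x'$.

Taking $x=x'$ shows that no such map exists for $\gamma>0$. The hypothesis $\gamma\ge0$ in [7] therefore means $\gamma=0$.

## 3 Problem Statement

***System Assumptions.*** As in the stability theorem of [7], the plant is noise-free:
$$x_{k+1}=f_k(x_k)+B_ku_k+Gd_k,\qquad y_k=Cx_k+D_ku_k+Hd_k. \tag{1}$$
Here $x_k\in\mathbb R^n$, $y_k\in\mathbb R^l$, the input $u_k$ is known, and $d_k\in\mathbb R^p$ is unknown and unrestricted.

***Vector Field Assumptions.*** There are four classes. In each, every $f_k$ is $(\mathcal M,0)$-QC.

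- **Class 0.** $\mathcal M$ is any given symmetric matrix.
- **Class I.** $f_k$ is $L_f$-Lipschitz with $L_f>0$, and $\mathcal M=\operatorname{diag}(-I,L_f^2I)$.
- **Class II.** $M_{11}=-I$, $M_{12}=\mathcal A$ and $M_{22}=-\mathcal A^\top\mathcal A$, so that $q(\varphi,e)=-\|\varphi-\mathcal Ae\|^2$.
- **Class III.** $f_k(x)=\sum_i\lambda_{i,k}A^ix$ with convex weights $\lambda_{i,k}$, and $\mathcal M=\operatorname{diag}(-I,\sigma^2I)$ with $\sigma=\max_i\|A^i\|$.

**Problem 1.** Decide whether the observer of Section 4 can be made quadratically stable under the given constraint, and if so, find a gain.

## 4 Simultaneous Input and State Observer Framework

### 4.1 System Transformation

Let $p_H=\operatorname{rk}H$. Take a singular value decomposition $H=U_1\Sigma V_1^\top$ with $\Sigma$ invertible, and complete it to orthogonal matrices $[U_1\ U_2]$ and $[V_1\ V_2]$. Empty blocks are allowed, as in [7, Appendix A.1]. For $i=1,2$, set
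$$G_i=GV_i,\quad C_i=U_i^\top C,\quad d_{i,k}=V_i^\top d_k,\quad z_{i,k}=U_i^\top(y_k-D_ku_k).$$
Then $Gd_k=G_1d_{1,k}+G_2d_{2,k}$, $z_{1,k}=C_1x_k+\Sigma d_{1,k}$ and $z_{2,k}=C_2x_k$. Throughout, we assume the rank condition of [7]:
$$\operatorname{rk}(C_2G_2)=p-p_H. \tag{2}$$

### 4.2 Observer Structure

The observer of [7] has one free gain $\tilde L$. In the order of computation, it is
$$\begin{aligned}
\hat d_{1,k}&=\Sigma^{-1}(z_{1,k}-C_1\hat x_k),\\
\hat x^-_{k+1}&=f_k(\hat x_k)+B_ku_k+G_1\hat d_{1,k},\\
\hat d_{2,k}&=(C_2G_2)^\dagger(z_{2,k+1}-C_2\hat x^-_{k+1}),\\
\hat x^\star_{k+1}&=\hat x^-_{k+1}+G_2\hat d_{2,k},\\
\hat x_{k+1}&=\hat x^\star_{k+1}+\tilde L(z_{2,k+1}-C_2\hat x^\star_{k+1}).
\end{aligned}\tag{3}$$

## 5 Observer Design and Analysis

We begin with the error equation of [7], which we rederive for completeness. Proofs are collected in the Appendix. Define
$$\Phi\triangleq I-G_2(C_2G_2)^\dagger C_2,\qquad\Psi\triangleq G_1\Sigma^{-1}C_1,\qquad\Lambda\triangleq(I-\tilde LC_2)\Phi .$$

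**Lemma 5.1.** *Under (2), the error $e_k\triangleq x_k-\hat x_k$ satisfies*
$$e_{k+1}=\Lambda(\Delta f_k-\Psi e_k),\qquad\Delta f_k\triangleq f_k(x_k)-f_k(\hat x_k). \tag{4}$$
*Moreover, some gain gives $\Lambda=0$ if and only if $\operatorname{rk}C_2=n$.*

### 5.1 Stable Observer Design

For $P\succ0$ and $\alpha\in[0,1]$, put
$$s(\varphi,e)\triangleq(1-\alpha)\|e\|_P^2-\|\Lambda(\varphi-\Psi e)\|_P^2 .$$
With $V_k=\|e_k\|_P^2$, the decrease condition $V_{k+1}\le(1-\alpha)V_k$ is exactly $s(\Delta f_k,e_k)\ge0$.

**Definition 5.2 (Quadratic Stability).** The observer is *quadratically stable with $(P,\alpha)$* under the constraint $(\mathcal M,\gamma)$ if $s(\xi)\ge0$ whenever $q(\xi)\ge\gamma$.

This is the requirement imposed in the proof in [7]. Example 3 shows that necessity fails if stability is asked of one plant only.

For a matrix $Y$ of the same size as $\tilde L$, write
$$\tilde Y_1\triangleq(P-YC_2)\Phi,\qquad\tilde Y_2\triangleq-\tilde Y_1\Psi .$$

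**Theorem 5.3 (Necessary and Sufficient Conditions).** *Consider the noise-free system (1) and the observer (3) under (2), and let $\mathcal M$ be any symmetric matrix. Let $N=I_{2n}$ if $\mathcal M$ has a positive eigenvalue. Otherwise, let $N$ be any matrix with range $\ker\mathcal M$.*

*(a) Let $\gamma=0$, $\alpha\in[0,1]$, $P\succ0$ and $Y=P\tilde L$. The observer is quadratically stable with $(P,\alpha)$ if and only if, for some $\kappa\ge0$,*
$$\begin{bmatrix}P&[\tilde Y_1\ \ \tilde Y_2]\,N\\ *&N^\top\big((1-\alpha)\operatorname{diag}(0,P)-\kappa\mathcal M\big)N\end{bmatrix}\succeq0. \tag{5}$$
*Hence a quadratically stable observer exists if and only if (5) is feasible, and then $\tilde L=P^{-1}Y$ is a suitable gain.*

*(b) Let $\gamma<0$. A quadratically stable observer exists if and only if $\operatorname{rk}C_2=n$.*

For fixed $\alpha$, condition (5) is linear in $(P,Y,\kappa)$. For Class I it reads
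$$\begin{bmatrix}P&\tilde Y_1&\tilde Y_2\\ *&\kappa I&0\\ *&*&(1-\alpha)P-\kappa L_f^2I\end{bmatrix}\succeq0 .$$
For Class III with $\sigma>0$, replace $L_f$ by $\sigma$. For Class II, take $N=\left[\begin{smallmatrix}I\mathcal A\\ I\end{smallmatrix}\right]$ to obtain
$$\begin{bmatrix}P&\tilde Y_1(\mathcal A-\Psi)\\ *&(1-\alpha)P\end{bmatrix}\succeq0. \tag{6}$$

### 5.2 Stability over Classes of Plants

Definition 5.2 concerns pairs of vectors. The next result, which is not used in proving Theorem 5.3, restates it in terms of plants.

**Proposition 5.4.** *Suppose that $\gamma\le0$ and that some map $\mathbb R^n\to\mathbb R^n$ is $(\mathcal M,0)$-QC. Then the observer is quadratically stable with $(P,\alpha)$ if and only if $V_{k+1}\le(1-\alpha)V_k$ along all error trajectories of all plants (1) with $(\mathcal M,\gamma)$-QC vector fields. For $\gamma=0$, it suffices to consider $f_k(x)=Fx$ with $F$ constant.*

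In Classes 0–III, the plant itself supplies the required map. For Class III, Theorem 5.3 is thus exact for the family of all plants whose constituents have norm at most $\sigma$. For prescribed constituents, the same proof gives the familiar vertex test [3].

**Corollary 5.5.** *Given $A^1,A^2,\dots$, the inequality $V_{k+1}\le(1-\alpha)V_k$ holds for all convex weights and all error trajectories if and only if (6) holds with $Y=P\tilde L$ and $\mathcal A=A^i$ for every $i$.*

### 5.3 Relation to the Original Conditions

Theorem 5.4 of [7] asserts that, for $\gamma\ge0$, a quadratically stable observer exists if and only if there are $\alpha\in[0,1]$, $\kappa>0$, $P\succ0$, $\Gamma\succeq0$, $Q\succeq0$, $Z$ and $Y$ such that
$$\begin{gathered}
\begin{bmatrix}P&\tilde Y_1\\ *&-\kappa M_{11}-Q\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}P&\tilde Y_2\\ *&(1-\alpha)P-\kappa M_{22}-\Gamma\end{bmatrix}\succeq0,\\
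\begin{bmatrix}P&\tilde Y_1\\ *&-\kappa M_{11}\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}P&\tilde Y_2\\ *&Z+\kappa M_{12}^\top\Psi\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\Gamma&Z\\ *&\Psi^\top Q\Psi\end{bmatrix}\succeq0 .
\end{gathered}\tag{7}$$
It also asserts that no such observer exists for $\gamma<0$. By Theorem 5.3(b), this last clause is true exactly when $\operatorname{rk}C_2<n$. The following parts of the equivalence survive.

**Proposition 5.6.** *Let $\gamma=0$ and $Y=P\tilde L$.*

*(a) Suppose that $\operatorname{rk}C_2<n$ and that the observer is quadratically stable with $(P,\alpha)$. If $\mathcal M$ has a positive eigenvalue, then (7) is solvable with the same $P,Y,\alpha$. If $\mathcal M\preceq0$ and $\alpha>0$, it is solvable with $P,Y,\alpha/2$.*

*(b) If $\Psi=0$ and $M_{12}=0$, then (7) implies quadratic stability with $(P,\alpha)$.*

Necessity can fail in both cases that (a) excludes. If $\operatorname{rk}C_2=n$, a gain with $\Lambda=0$ works for every $\mathcal M$, whereas (7) forces $M_{11}\preceq0$. For $\mathcal M\preceq0$ and $\alpha=0$, see Example 4.

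## 6 Counterexamples

In all examples, $l=p=1$, $H=1$ and $u_k=0$. Thus (2) holds, $\Lambda=I$, $\Psi=GC$, and the observer has no free gain. By Schur complements, (7) reduces to
$$\begin{gathered}
0\preceq Q\preceq-\kappa M_{11}-P,\qquad 0\preceq\Gamma\preceq(1-\alpha)P-\kappa M_{22}-\Psi^\top P\Psi,\\
Z+\kappa M_{12}^\top\Psi\succeq\Psi^\top P\Psi,\qquad\begin{bmatrix}\Gamma&Z\\ *&\Psi^\top Q\Psi\end{bmatrix}\succeq0 .
\end{gathered}\tag{8}$$

### 6.1 Failure of Sufficiency

**Example 1 (Classes 0, I and III).** Let $f(x)=Fx$, with
$$F=-\begin{bmatrix}0&0.5\\0.5&0\end{bmatrix},\qquad G=\begin{bmatrix}0.3\\1\end{bmatrix},\qquad C=[1\ \ 0].$$
Then $L_f=\sigma=1/2$. Choose $\alpha=0.1$, $\kappa=10$ and
$$P=\operatorname{diag}(10,3),\quad Q=\operatorname{diag}(0,7),\quad\Gamma=\operatorname{diag}(2.6,\,0.2),\quad Z=\operatorname{diag}(3.9,\,0).$$
We have $\Psi^\top P\Psi=Z$ and $\Psi^\top Q\Psi=\operatorname{diag}(7,0)$. The upper bounds on $Q$ and $\Gamma$ and the lower bound on $Z$ in (8) hold with equality. The last LMI holds because $2.6\cdot7>3.9^2$.

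However, $e_{k+1}=(F-\Psi)e_k$. The characteristic polynomial $\lambda^2+0.3\lambda-0.75$ of $F-\Psi$ equals $-0.05$ at $\lambda=-1$, so it has a root below $-1$ and the error diverges. No other estimator can help: the input $d_k=-Cx_k$ keeps $y_k=0$ while $x_{k+1}=(F-\Psi)x_k$.

**Example 2 (Class II).** Let $n=1$, $C=1$, $G=0$, $f(x)=2x$ and $\mathcal A=2$. For any $\alpha\in[0,1]$, (8) holds with $P=\kappa=1$ and $Q=\Gamma=Z=0$. Yet $e_{k+1}=2e_k$.

These examples refute the printed theorem whether stability is required of one plant or of the whole class. The argument in [7] applies a congruence by $\operatorname{diag}(I,\Psi)$, which cannot be undone when $\Psi$ is singular. In both examples, the last LMI tests $s\ge\kappa q$ only for $\varphi$ in the range of $\Psi$.

### 6.2 Limits of Necessity

**Example 3 (A single plant).** Let $n=2$, $C=[1\ \ 0]$, $G=0$ and $f(x)=(2x_2,0)$, so that $L_f=2$. This plant satisfies $V_{k+1}\le V_k/2$ with $P=\operatorname{diag}(1,8)$. But (8) requires $4\kappa I\preceq P\preceq\kappa I$, which is impossible. The map is also $(\mathcal M,\gamma)$-QC for every $\gamma<0$. Hence the clause on negative $\gamma$ also fails for individual plants.

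**Example 4 (Class II with $\alpha=0$).** Let $n=1$, $C=1$, $G=-1/2$ and $\mathcal A=1/2$. Then $e_{k+1}=e_k$, and the observer is quadratically stable with $\alpha=0$. After scaling to $P=1$, (8) gives $Q\le\kappa-1$, $\Gamma\le(\kappa+3)/4$ and $Z\ge(\kappa+1)/4$. The last LMI then requires $(\kappa+3)(\kappa-1)\ge(\kappa+1)^2$, which is false.

## 7 Conclusion and Future Work

For noise-free plants satisfying (2), quadratic stability under a homogeneous quadratic constraint is equivalent to the single LMI (5), whereas the conditions (7) are not sufficient. We have not treated the $\mathcal H_\infty$ design or the radius bounds of [7]. Their proofs use the sufficiency of (7), and it would be useful to rederive them from (5).

## A Appendix

### A.1 Proof of Lemma 5.1

Since $d_{1,k}-\hat d_{1,k}=-\Sigma^{-1}C_1e_k$, we have
$$x_{k+1}-\hat x^-_{k+1}=\Delta f_k-\Psi e_k+G_2d_{2,k}.$$
The two corrections in (3) multiply this error first by $\Phi$ and then by $I-\tilde LC_2$. By (2), $\Phi G_2=0$, which gives (4).

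If $\operatorname{rk}C_2=n$, then $\tilde L=C_2^\dagger$ gives $\Lambda=0$. Otherwise, every $\Lambda$ is the identity on the nonzero space $\ker C_2$. $\square$

### A.2 Proof of Theorem 5.3

(a) Since $[\tilde Y_1\ \ \tilde Y_2]=P\Lambda[I\ \ {-\Psi}]$, the quadratic form of the matrix in (5), evaluated at $(w,z)$, is
$$\|w+\Lambda(\varphi-\Psi e)\|_P^2+s(\xi)-\kappa q(\xi),\qquad\xi=(\varphi,e)=Nz. \tag{9}$$
Minimizing over $w$ shows that (5) says precisely that
$$s\ge\kappa q\quad\text{on the range of }N. \tag{10}$$

If $\mathcal M\preceq0$, the range of $N$ equals $\{q\ge0\}$, and $q$ vanishes there. So (10) is the definition of stability.

Otherwise $N=I$, and (10) clearly implies stability. Conversely, assume $s\ge0$ on $\{q\ge0\}$ and set
$$\kappa\triangleq\inf\{s(a):q(a)=1\}\in[0,\infty).$$
By homogeneity, $s\ge\kappa q$ on $\{q\ge0\}$, and it remains to check points $b$ with $q(b)=-1$. Given such a $b$ and any $a$ with $q(a)=1$, choose a real root $t$ of
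$$q(a+tb)=1+2t\,a^\top\mathcal Mb-t^2 .$$
Every quadratic form $h$ satisfies
$$h(a+tb)+h(ta-b)=(1+t^2)\big(h(a)+h(b)\big). \tag{11}$$
With $h=q$, this gives $q(ta-b)=0$. Both vectors on the left therefore satisfy the constraint, so $h=s$ gives $s(b)\ge-s(a)$. Taking the supremum over $a$ yields $s(b)\ge-\kappa=\kappa q(b)$, which proves (10).

(b) If $\gamma<0$, then $q(\varphi,0)\ge\gamma$ for all small $\varphi$. Since $s(\varphi,0)=-\|\Lambda\varphi\|_P^2$, stability forces $\Lambda=0$. Conversely, $\Lambda=0$ gives $s\ge0$ everywhere. Lemma 5.1 completes the proof. $\square$

### A.3 Proof of Proposition 5.4

The "only if" direction follows from (4). For the converse, call a matrix $F$ *admissible* if $q(Fx,x)\ge0$ for all $x$. We claim that the graphs $\{(Fx,x)\}$ of admissible matrices have dense union in $\{q\ge0\}$.

*A dimension bound.* Write $\xi=\xi_++\xi_0+\xi_-$ along the positive, null and negative spectral subspaces $E_+,E_0,E_-$ of $\mathcal M$, and let $m=\dim E_+$. Let $\pi(\varphi,e)=e$, and let $\bar\pi$ be $\pi$ followed by orthogonal projection onto $\mathcal W\triangleq(\pi E_0)^\perp\subseteq\mathbb R^n$.

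There is a constant $c$ such that $q(\delta)\ge0$ implies $\|\delta_-\|\le c\|\delta_+\|$, and hence $\|\bar\pi\delta\|\le(1+c)\|\delta_+\|$. Apply this to differences of points $\xi$ on the graph of an $(\mathcal M,0)$-QC map. On that graph, $\bar\pi\xi$ is a Lipschitz function of $\xi_+$, and it takes every value in $\mathcal W$. Lipschitz maps do not increase Hausdorff dimension, so $\dim\mathcal W\le m$.

*Proof of the claim.* Suppose that a subspace $S\subseteq\{q\ge0\}$ satisfies $\pi S=\mathbb R^n$. Then every $\xi\in S$ with $\pi\xi\ne0$ lies on an admissible graph: take a linear right inverse of $\pi|_S$ that sends $\pi\xi$ to $\xi$.

If $m=0$, then $\mathcal W=0$, so this applies to $S=E_0=\{q\ge0\}$. The points with $\pi\xi\neq0$ are dense in $E_0$, which proves the claim in this case.

If $m>0$, then $\{q>0\}$ is dense in $\{q\ge0\}$. Indeed, if $q(\xi)\ge0$, choose $a$ with $q(a)>0$ and $\xi^\top\mathcal Ma\ge0$; then $q(\xi+ta)>0$ for $t>0$. Now let $q(\xi^1)>0$. By the law of inertia, $\xi^1$ extends to a basis $\xi^1,\dots,\xi^m$ of a subspace on which $q$ is positive definite. Since $\bar\pi$ is onto and $\dim\mathcal W\le m$, an arbitrarily small perturbation of this basis keeps positive definiteness, makes the $\bar\pi\xi^i$ span $\mathcal W$, and makes $\pi\xi^1\ne0$. Taking $S=\operatorname{span}(\xi^1,\dots,\xi^m)+E_0$ proves the claim.

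*The case $\gamma=0$.* The decrease condition for $f_k(x)=Fx$, with arbitrary $e_0$, gives $s\ge0$ on every admissible graph. By the claim and continuity, $s\ge0$ on $\{q\ge0\}$.

*The case $\gamma<0$.* Fix an admissible $F$ and a vector $\varphi$ with $q(\varphi,0)\ge\gamma$. Choose $v\ne0$ and $\mu\ge0$ such that $(\varphi,0)^\top\mathcal M(Fx,x)=\mu v^\top x$ for all $x$. Define $f(x)=Fx+\varphi$ if $v^\top x>0$, and $f(x)=Fx$ otherwise.

The increments of $f$ have the form $(F\Delta x+\theta\varphi,\Delta x)$, with $\theta\in\{0,\pm1\}$ and $\theta v^\top\Delta x\ge0$. On them, $q$ equals
$$q(F\Delta x,\Delta x)+2\mu\theta v^\top\Delta x+\theta^2q(\varphi,0)\ge\gamma,$$
so $f$ is $(\mathcal M,\gamma)$-QC. Apply the decrease condition with $\hat x_0=0$ and $x_0=tv$, and let $t\downarrow0$. This gives $\Lambda\varphi=0$. Since every small $\varphi$ is allowed, $\Lambda=0$, and hence $s\ge0$ everywhere. $\square$

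### A.4 Proof of Corollary 5.5

Identity (9) holds for any $N$. With $N=\left[\begin{smallmatrix}A^i\\ I\end{smallmatrix}\right]$ and $\kappa=0$, it shows that (6) for $A^i$ means $s(A^ie,e)\ge0$ for all $e$. This is necessary because the weights may select $A^i$. It is sufficient because $s(\varphi,e)$ is concave in $\varphi$. $\square$

### A.5 Proof of Proposition 5.6

(a) We first obtain $s\ge\kappa q$ on all of $\mathbb R^{2n}$ with $\kappa>0$. If $\mathcal M$ has a positive eigenvalue, this is (10). There $\kappa=0$ would force $\Lambda=0$, contrary to $\operatorname{rk}C_2<n$.

Suppose instead that $\mathcal M\preceq0$ and $\alpha>0$. Consider the seminorms $g(\xi)=\|\Lambda(\varphi-\Psi e)\|_P$ and $h(\xi)=\|e\|_P$, and let $r=\sqrt{1-\alpha}$. Split $\xi=\xi_0+\xi_-$ as in Appendix A.3. Stability gives $g(\xi_0)\le rh(\xi_0)$, and $q$ is negative definite on $E_-$. So, for some constant $c>0$,
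$$g(\xi)\le rh(\xi)+rh(\xi_-)+g(\xi_-)\le rh(\xi)+c\sqrt{-q(\xi)} .$$
The Cauchy–Schwarz inequality gives
$$g^2\le(1-\alpha/2)\,(h^2-2c^2q/\alpha).$$
This is the desired inequality with rate $\alpha/2$, which we rename $\alpha$.

Now put $A=-\Lambda\Psi$ and
$$Q=-\kappa M_{11}-\Lambda^\top P\Lambda,\quad\Gamma=(1-\alpha)P-\kappa M_{22}-A^\top PA,\quad Z=A^\top PA-\kappa M_{12}^\top\Psi .$$
The matrices $Q$ and $\Gamma$ are the diagonal blocks of the nonnegative form $s-\kappa q$, so they are positive semidefinite. The Schur complements of $P$ in the first four LMIs of (7) are $0$, $0$, $Q$ and $0$. The quadratic form of the fifth at $(e,y)$ is $(s-\kappa q)(\Psi y,e)\ge0$.

(b) The third and second LMIs of (7) give $\Lambda^\top P\Lambda\preceq-\kappa M_{11}$ and $\kappa M_{22}\preceq(1-\alpha)P$. When $\Psi=0$ and $M_{12}=0$, these two inequalities together say that $s\ge\kappa q$. $\square$
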